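\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}[1]{\mathbf{P}\left\{#1\right\}}
\newcommand{\done}{\hfill$\blacksquare$}
\DeclareMathOperator{\rank}{rank}

\title{Technical Report: Sparse Observability of Arbitrary\\ Linear Systems with Fixed Random Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse initial state can be recovered from a few random observations when the dynamics have a favorable structure. In this paper, we remove the structural assumptions and keep the sensors fixed in time. We show that, for every state transition matrix, random sensors succeed whenever any fixed sensors do. Without noise, we give a necessary and sufficient test of Hautus type for recovering all $S$-sparse states with $M$ sensors. If it holds, then $M$ random sensors need only $\lceil 2S/M\rceil$ sample times, which is the smallest possible number. With noise, suppose that $m$ sensors designed for the system observe $2S$-sparse states with margin $\gamma$. Then $O(m)$ Gaussian sensors read at random times observe $S$-sparse states with a quasi-polynomially smaller margin, and the total number of measurements is linear in $S$ up to logarithms. More generally, about $m(S/m)^{1/(q+1)}$ Gaussian sensors give margin $\gamma^q$, up to a factor that is polynomial for fixed $q$. We prove that no sensors chosen without knowledge of the dynamics achieve a better exponent. We illustrate the test on a two-dimensional diffusion process.
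\end{abstract}

\section{Introduction}

This paper asks how well fixed random sensors, compared with the best fixed sensors, can recover the sparse initial state of an arbitrary linear system.

\subsection{Sensors and Samples in Observability Theory}

Consider the system
\begin{equation}
x_k=Ax_{k-1},\qquad y_k=Cx_k,
\label{eq:sys}
\end{equation}
with $A\in\R^{N\times N}$ and $C\in\R^{M\times N}$. We call each row of $C$ a \emph{sensor}. For a set $\Omega$ of sample times, the observability matrix $\Ob_\Omega(C)$ stacks the blocks $CA^k$, $k\in\Omega$. We write $\Ob_K(C)$ when $\Omega=\{0,\dots,K-1\}$.

Two resources are involved: the number of sensors and the total number of scalar measurements. For a general initial state, the first must be at least the largest geometric multiplicity of an eigenvalue of $A$, by the Hautus test~\cite{hautus}, and the second must be at least $N$. One hopes to reduce both when $x_0$ is $S$-sparse, that is, when it has at most $S$ non-zero entries. Throughout, $2S\le N$, logarithms are natural, and $\|\cdot\|$ is the Euclidean or the operator norm.

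\subsection{Compressive Sensing and Stability Margins}

The \emph{margin of order $S$} of a matrix $\Phi$ is the minimum of $\|\Phi x\|$ over $S$-sparse unit vectors $x$. All $S$-sparse vectors can be recovered from their images exactly when the margin of order $2S$ is positive, and the size of this margin governs the effect of noise. The Restricted Isometry Property (RIP)~\cite{candes} asks for more, namely $\|\Phi x\|\approx\|x\|$ for sparse $x$.

Some hypothesis on $A$ is unavoidable when the sensors are fixed. If $A=I$, later samples only repeat the first one. We use the weakest hypothesis available, which is that the task can be done at all.

\begin{definition}
\label{def:obs}
The matrix $A$ is \emph{$(m,S,H,\gamma)$-observable} if there is a matrix $C_\star\in\R^{m\times N}$ with $\|C_\star\|\le1$ such that $\Ob_H(C_\star)$ has margin of order $S$ at least $\gamma$.
\end{definition}

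The benchmark $C_\star$ may be tailored to $A$. It uses all $mH$ measurements in the horizon $H$, a number that may be far larger than $N$.

\subsection{Observability from Fixed Random Sensors}

Sanandaji, Wakin, and Vincent~\cite{swv,wsv} established the RIP for the observability matrix when a new Gaussian measurement matrix is drawn at every sample time and $A$ is unitary, scaled unitary, or of a special symmetric form. They left general $A$ open. For a single repeated matrix, as in~\eqref{eq:sys}, they obtained concentration for one state at a time. They also identified the obstacle to a uniform result: a state whose trajectory stays near a low-dimensional subspace meets very little of the randomness in $C$.

We show that such states must be few if any $m$ sensors can tell them apart. A single log-determinant measures both how much randomness a trajectory meets and how many trajectories of its kind there can be. Comparing the two estimates gives a theorem for every $A$.

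Section~\ref{sec:main} states the results. Section~\ref{sec:tech} develops the two estimates and derives the stability theorem. Section~\ref{sec:case} treats diffusion, and the Appendix contains the remaining proofs.

\subsection{Related Work}

Dai and Y\"uksel~\cite{dai} gave sufficient conditions for noiseless recovery in particular deterministic and random classes of systems. Joseph and Murthy~\cite{joseph} gave sufficient conditions for the RIP that allow a general transition matrix. The chaos bounds of Krahmer, Mendelson, and Rauhut~\cite{kmr} cover the cyclic shift, and Eftekhari et al.~\cite{eftekhari} used them for repeated block diagonal matrices under a coherence condition. When the conditions of these RIP results are met, they give constant conditioning and recovery by $\ell_1$-minimization, which our theorems do not. To our knowledge, no earlier result covers every system that is sparsely observable or determines the loss caused by using random sensors.

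For unrestricted states, the least number of sensors needed with $K$ sample times is known; see, for example, the dual statement in~\cite[Proposition~1]{mininput}. Chen et al.~\cite{chen} bound the smallest singular value of a random block Krylov matrix of a symmetric matrix in terms of eigenvalue gaps.

Several ingredients of our proofs are borrowed. Balancing the size of a set of states against the rank of their trajectories goes back to the periodic orbit conditions of Sauer, Yorke, and Casdagli~\cite{syc}. Quantitative stratifications of the sphere are central to~\cite{rv}. We also use a renorming in the manner of Rota~\cite{rota}, a Galerkin error estimate familiar from model reduction~\cite{kv}, Warren's bound on sign patterns~\cite{warren}, and the maximal rank argument of Flanders~\cite{flanders}. Universal non-uniform distributions of sample times appear in~\cite{avron}. For diagonalizable $A$, our rank formula (Lemma~\ref{lem:rank}) can also be approached through Lov\'asz's theorem on spaces spanned by rank-one matrices~\cite{lovasz}.

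\section{Sparse Recovery and the Observability Matrix}
\label{sec:main}

Our first result settles the noiseless problem. For an index set $T$, let $\R^T$ be the space of vectors supported on $T$.

\begin{theorem}
\label{thm:exact}
For any $A\in\R^{N\times N}$ and positive integers $M$ and $S$, the following are equivalent.
\begin{enumerate}
\item[(i)] For some $C\in\R^{M\times N}$ and some $\Omega$, the matrix $\Ob_\Omega(C)$ is injective on $S$-sparse vectors.
\item[(ii)] For every non-zero real polynomial $p$ and every $T$ with $|T|=2S$,
\begin{equation}
\dim\left(\R^T\cap\ker p(A)\right)\le M\deg p.
\label{eq:hautus}
\end{equation}
\item[(iii)] If $C$ has independent standard Gaussian entries and $K=\lceil 2S/M\rceil$, then with probability one $\Ob_K(C)$ is injective on $S$-sparse vectors.
\end{enumerate}
\end{theorem}
\textbf{Proof} See Appendix A. \done

No matrix with fewer than $2S$ rows is injective on $S$-sparse vectors. Without noise, therefore, random sensors simultaneously attain the least number of sensors and the least number of sample times, for every system.

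With noise, the first few samples may be useless, since $A$ can move the state very slowly. We therefore spread the samples evenly over all time scales.

\begin{definition}
\label{def:design}
The \emph{random design} with parameters $(M,K,H)$ is as follows. The sensors $c_1^T,\dots,c_M^T$ have independent Gaussian entries with mean zero and variance $1/M$. Independently, each sensor draws $K$ independent times from
\[
\pi(k)=\frac{1}{(k+1)h},\qquad k=0,\dots,H-1,\qquad h:=\sum_{l=1}^H\frac1l .
\]
Let $\Omega_i$ be the set of times drawn by sensor $i$. The matrix $\Phi$ has the rows $c_i^TA^k$ for $1\le i\le M$ and $k\in\Omega_i$.
\end{definition}

Thus $\Phi$ consists of at most $MK$ rows of $\Ob_H(C)$. Neither the sensors nor the sample times depend on $A$. The next theorem is our main result.

\begin{theorem}
\label{thm:stable}
Suppose $A\in\R^{N\times N}$ is $(m,2S,H,\gamma)$-observable, where $1\le m\le S$ and $0<\gamma\le1$. Let $\nu\in(0,1)$, let $q\ge0$ be an integer, and define
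\[
L:=\max_{0\le k\le H}\|A^k\|,\qquad \Lambda:=\log\frac{500\,MNHL}{\gamma\nu}.
\]
Then with probability at least $1-\nu$, the random design satisfies
\begin{equation}
\|\Phi x\|\ \ge\ \frac{\nu\,\gamma^{q}}{(6SHL\Lambda)^{5(q+1)}}\,\|x\|
\label{eq:margin}
\end{equation}
for all $S$-sparse $x$ whenever
\begin{equation}
M\ge112\,m\left(\frac{S\Lambda}{m}\right)^{\frac1{q+1}}
\quad\text{and}\quad
K\ge448\,(q+1)\,\Lambda\log(eH)\left\lceil\frac SM\right\rceil .
\label{eq:MK}
\end{equation}
\end{theorem}
\textbf{Proof} See Section~\ref{sec:implications}. \done

The matrix $A$ may be non-normal, singular, or unstable. By rotation invariance, the theorem also holds for sparsity in any fixed orthonormal basis. Taking $q+1=\lceil\log_2(S\Lambda/m)\rceil$ gives the following special case.

\begin{cor}
\label{cor:const}
Under the assumptions of Theorem~\ref{thm:stable}, $M=224m$ Gaussian sensors and $MK=O(S\Lambda^3)$ measurements in total give a margin of order $S$ at least $\exp\left(-O(\Lambda\log(S\Lambda/m))\right)$, with probability at least $1-\nu$. The implied constants are absolute.
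\end{cor}

Recovery follows in the usual way. Let $x_0$ be $\lfloor S/2\rfloor$-sparse, let $y=\Phi x_0+e$, and let $\widehat x_0$ minimize $\|y-\Phi x\|$ over $\lfloor S/2\rfloor$-sparse $x$. Then $\|\Phi(\widehat x_0-x_0)\|\le2\|e\|$, so $\|\widehat x_0-x_0\|$ is at most $2\|e\|$ divided by the margin.

Three qualifications should be noted. First, this decoder is combinatorial, and we make no claim of computational efficiency. Second, the hypothesis is of order $2S$ and the conclusion is of order $S$; we do not know whether this factor can be removed. Third, each sensor has its own sample times. If a common set is required, then \eqref{eq:margin} also holds for $\Ob_\Omega(C)$ with $\Omega=\bigcup_i\Omega_i$, which has at most $MK$ elements.

One might expect the power $\gamma^q$ in~\eqref{eq:margin} to be an artifact of the proof. In fact, it is forced on every choice of fixed sensors that does not depend on $A$, even if all samples are taken.

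\begin{theorem}
\label{thm:lower}
Let $M\ge m\ge1$, $q\ge1$, and $S\ge 2m(6M/m)^q$ be integers, and let $0<\gamma\le1/5$. There exist $N,H\le5000S^4$ with the following property. For every probability distribution of $C\in\R^{M\times N}$, there is an $(m,2S,H,\gamma)$-observable matrix $A$ with $\sup_k\|A^k\|\le2$ such that, with probability at least $4/5$, some $S$-sparse unit vector $x$ satisfies
\begin{equation}
\|CA^kx\|\le\left(16\gamma\sqrt S\right)^q\|C\|\qquad\text{for all }k\ge0.
\label{eq:lower}
\end{equation}
\end{theorem}
\textbf{Proof} See Appendix B. \done

Theorem~\ref{thm:stable} gives the exponent $q$ once $M/m$ exceeds roughly $(S/m)^{1/(q+1)}$. Theorem~\ref{thm:lower} rules out a smaller exponent until $M/m$ reaches roughly $(S/m)^{1/q}$.

For a concrete comparison, let $S\to\infty$ with $m=1$, $\gamma=e^{-\log^2S}$, $\nu$ fixed, and $N,H,L\le5000S^4$. Let $M=\lceil S^\alpha\rceil$, where $0<\alpha<1$ and $1/\alpha$ is not an integer. Then the best margin that normalized sensors independent of $A$ can guarantee is
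\[
\gamma^{\lfloor1/\alpha\rfloor+o(1)},
\]
and Gaussian sensors attain it. At the other end of the range, Theorem~\ref{thm:lower} shows that $M=O(m)$ forces an exponent of order $\log(S/m)$. A quasi-polynomial loss, as in Corollary~\ref{cor:const}, is therefore necessary.

\section{Small-Ball Inequalities and the Observability Matrix}
\label{sec:tech}

In this section we prove Theorem~\ref{thm:stable}. We begin by changing coordinates so that the dynamics become a contraction. Define
\[
\rho:=L^{-1/H},\qquad W:=\sum_{k=0}^{H-1}\rho^{2k}(A^k)^TA^k,\qquad B:=\rho\,W^{1/2}AW^{-1/2}.
\]
Since $L\ge1$, we have $I\preceq W\preceq HL^2I$. Moreover,
\[
\rho^2A^TWA=W-I+\rho^{2H}(A^H)^TA^H\preceq W,
\]
so $\|B\|\le1$. For a unit vector $x$, put $u_k:=B^kW^{1/2}x$. Then $\|u_0\|\ge1$ and
\begin{equation}
A^kx=\rho^{-k}W^{-1/2}u_k,\qquad 1\le\rho^{-k}\le L,\qquad 0\le k<H.
\label{eq:back}
\end{equation}
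For $\tau>0$ and $\Omega\subset\{0,\dots,H-1\}$, define
\[
\psi_x(\tau;\Omega):=\frac12\log\det\Big(I+\tau^{-2}\sum_{k\in\Omega}u_ku_k^T\Big),
\]
and write $\psi_x(\tau)$ when $\Omega$ is the whole horizon. This quantity measures the size of the trajectory at resolution $\tau$. Since $\|u_0\|\ge1$,
\begin{equation}
\psi_x(\tau)\ge\log(1/\tau).
\label{eq:base}
\end{equation}
By the determinant formula for a rank-one update, adding a time $k\notin\Omega$ increases $\psi_x(\tau;\Omega)$ by
\begin{equation}
\frac12\log\Big(1+u_k^T\Big(\tau^2I+\sum_{j\in\Omega}u_ju_j^T\Big)^{-1}u_k\Big).
\label{eq:incr}
\end{equation}

\subsection{States with Large Trajectories}

We first show that a set of times containing half of every initial segment captures half of $\psi_x$.

\begin{lemma}
\label{lem:half}
If $G\subset\{0,\dots,H-1\}$ satisfies $|G\cap[0,k]|\ge(k+1)/2$ for all $0\le k<H$, then $\psi_x(\tau;G)\ge\psi_x(\tau)/2$.
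\end{lemma}

\textbf{Proof of Lemma~\ref{lem:half}}
Let $\delta_k$ be the increment~\eqref{eq:incr} for $\Omega=\{0,\dots,k-1\}$, so that $\psi_x(\tau)=\sum_{k<H}\delta_k$. The formula for the minimum-norm solution of a linear system gives
\[
u_k^T\Big(\tau^2I+\sum_{j<k}u_ju_j^T\Big)^{-1}u_k
=\min\Big\{\sum_{j<k}a_j^2+\frac{\|e\|^2}{\tau^2}\ :\ u_k=\sum_{j<k}a_ju_j+e\Big\}.
\]
Applying $B$ turns a representation of $u_k$ into a representation of $u_{k+1}$ of no greater cost. Hence $\delta_0\ge\delta_1\ge\dots\ge0$, just as for the prediction errors of a stationary sequence. The increment~\eqref{eq:incr} can only grow when $\Omega$ shrinks. With $\delta_H:=0$, summation by parts now gives
\[
\psi_x(\tau;G)\ge\sum_{k\in G}\delta_k=\sum_{k<H}(\delta_k-\delta_{k+1})\,|G\cap[0,k]|\ge\frac12\sum_{k<H}\delta_k .
\]
\done

\begin{lemma}
\label{lem:small}
Let $x$ be a fixed unit vector with $\psi_x(\tau)\ge\Psi\ge6$, and suppose $K\ge8h\Psi$. Then
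\[
\Prob{\|\Phi x\|\le\frac{\tau}{H^{3/2}L}}\le e^{-M\Psi/4}.
\]
\end{lemma}

\textbf{Proof of Lemma~\ref{lem:small}}
Put $t:=\tau/H$. Fix a sensor $i$ and reveal its $K$ times one by one. Suppose the set $\Omega$ of times revealed so far satisfies
\begin{equation}
\psi_x(t;\Omega)<(\Psi-1)/2.
\label{eq:notyet}
\end{equation}
Let $Q:=t^2I+\sum_{j\in\Omega}u_ju_j^T$ and $G:=\{k<H:u_k^TQ^{-1}u_k\le1\}$. We have $k\in G$ if and only if $u_ku_k^T\preceq Q$. Thus $\Omega\subset G$, and
\[
I+\tau^{-2}\sum_{k\in G}u_ku_k^T\ \preceq\ I+H\tau^{-2}Q\ \preceq\ \Big(1+\frac1H\Big)\Big(I+t^{-2}\sum_{j\in\Omega}u_ju_j^T\Big).
\]
Take determinants on the span of $u_0,\dots,u_{H-1}$, which has dimension at most $H$. This gives
\[
\psi_x(\tau;G)\le\tfrac12+\psi_x(t;\Omega)<\Psi/2.
\]
By Lemma~\ref{lem:half}, $G$ misses more than half of some segment $[0,k]$. Each time in this segment has probability at least $1/((k+1)h)$. So the next draw falls outside $G$ with probability at least $1/(2h)$. When it does, it is a new time, and by~\eqref{eq:incr} it increases $\psi_x(t;\Omega)$ by more than $\frac12\log2>\frac13$.

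Call a draw a success if it falls outside the current $G$, or if~\eqref{eq:notyet} has already ceased to hold. The number of successes stochastically dominates a binomial variable with mean $\mu=K/(2h)\ge4\Psi$. If~\eqref{eq:notyet} still holds after all $K$ draws, there were fewer than $3\Psi/2\le\mu/2$ successes. By Chernoff's inequality, this has probability at most $e^{-\mu/8}\le e^{-\Psi/2}$. Therefore
\begin{equation}
\E\,e^{-\psi_x(t;\Omega_i)}\le(1+\sqrt e)\,e^{-\Psi/2}.
\label{eq:times}
\end{equation}

Now condition on $\Omega_i$, and let $U$ have the columns $u_k$, $k\in\Omega_i$. The vector $g:=\sqrt M c_i$ is standard Gaussian. By~\eqref{eq:back},
\[
Z_i:=\sum_{k\in\Omega_i}(g^TA^kx)^2\ge\|U^TW^{-1/2}g\|^2.
\]
Put $s:=t/(\sqrt H L)=\tau/(H^{3/2}L)$. Since $W^{-1}\succeq I/(HL^2)$, a Gaussian integral gives
\[
\E_g\,e^{-Z_i/(2s^2)}\le\det\left(I+s^{-2}U^TW^{-1}U\right)^{-1/2}\le\det\left(I+t^{-2}U^TU\right)^{-1/2}=e^{-\psi_x(t;\Omega_i)}.
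\]
The $Z_i$ are independent and $\|\Phi x\|^2=\frac1M\sum_iZ_i$. By Markov's inequality and~\eqref{eq:times},
\[
\Prob{\|\Phi x\|\le s}\le\left(\sqrt e\,(1+\sqrt e)\,e^{-\Psi/2}\right)^M.
\]
Finally, $\sqrt e(1+\sqrt e)\le e^{3/2}\le e^{\Psi/4}$. \done

\subsection{States with Small Trajectories}

Lemma~\ref{lem:small} is weak when $\Psi$ is small. We now show that the corresponding states are few, with a count that does not involve $S$, $N$, or the resolution.

We use Warren's theorem~\cite{warren} in the form given in~\cite{gj}: if $n\ge\ell$, then $n$ real polynomials of degree at most $d$ in $\ell$ variables take at most $(8edn/\ell)^\ell$ sign patterns in $\{-,0,+\}^n$. Since there are never more than $3^n$ patterns, the weaker bound $(8edn)^\ell$ holds for all $n,d,\ell\ge1$.

\begin{lemma}
\label{lem:count}
Suppose $A$ is $(m,2S,H,\gamma)$-observable, and let $P:=\lceil9mHL\rceil$. For any $\tau,\Psi>0$, the $S$-sparse unit vectors with $\psi_x(\tau)\le\Psi$ can be partitioned into at most $e^{7m\Psi}$ sets of diameter at most $P^3\tau/\gamma$.
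\end{lemma}

\textbf{Proof of Lemma~\ref{lem:count}}
We cover the benchmark outputs $y(x):=\Ob_H(C_\star)x\in\R^{mH}$ by cubes, where a cube of radius $a$ means a closed $\ell_\infty$ ball. Put $s_i:=\tau P^i$ and $a_i:=HLs_i$ for $i\ge1$. Let $J\ge0$ be the number of $i\ge1$ with $s_i<1$.

\emph{Step 1: rank profiles.} For $1\le i\le J$, let $r_i$ be the number of singular values of $[u_0\ \cdots\ u_{H-1}]$ that exceed $s_i$. We have $r_i\ge1$ because $\|u_0\|\ge1$. A singular value $\sigma>\tau$ is counted for at most $\log(\sigma/\tau)/\log P$ values of $i$, and it contributes at least $\log(\sigma/\tau)$ to $\psi_x(\tau)$. Hence
\begin{equation}
(r_1+\dots+r_J)\log P\le\Psi.
\label{eq:profile}
\end{equation}
The profile $(r_1,\dots,r_J)$ is determined by its set of partial sums, so there are at most $2^{\Psi/\log P}\le e^{\Psi}$ profiles. Fix one of them.

\emph{Step 2: approximation by recurrences.} Let $\mathcal R_r\subset\R^{mH}$ be the set of sequences $\tilde y_0,\dots,\tilde y_{H-1}\in\R^m$ for which there are scalars $\alpha_1,\dots,\alpha_r$ with
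\[
\tilde y_k=\alpha_1\tilde y_{k-1}+\dots+\alpha_r\tilde y_{k-r},\qquad r\le k<H.
\]
We claim that $y(x)$ is within $\ell_\infty$ distance $a_i$ of $\mathcal R_{r_i}$ for each $i\le J$.

Let $\Pi$ be the orthogonal projection onto the top $r_i$ left singular vectors, so that $\|(I-\Pi)u_k\|\le s_i$ for $k<H$. Put $w_k:=(\Pi B)^k\Pi u_0$. The identity
\[
u_{k+1}-w_{k+1}=(I-\Pi)u_{k+1}+\Pi B(u_k-w_k)
\]
and the bound $\|\Pi B\|\le1$ give $\|u_k-w_k\|\le Hs_i$. By~\eqref{eq:back}, the vector $\tilde y_k:=\rho^{-k}C_\star W^{-1/2}w_k$ is within $a_i$ of $C_\star A^kx$. The Cayley--Hamilton theorem for $\rho^{-1}\Pi B$ on the range of $\Pi$ shows that $\tilde y\in\mathcal R_{r_i}$. This proves the claim.

\emph{Step 3: local covering.} Take any cube of radius $3Pa$, and cut it into cubes of radius $a$ by at most $3PmH$ hyperplanes parallel to its faces. The entries of a sequence in $\mathcal R_r$ are polynomials of degree at most $H$ in $(m+1)r$ variables, namely the $\alpha_l$ and the first $r$ terms. The sign pattern of a point with respect to the hyperplanes determines a small cube containing it. By Warren's theorem, the part of $\mathcal R_r$ in the large cube is covered by at most
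\[
(24e\,mH^2P)^{(m+1)r}\le P^{6mr}
\]
cubes of radius $a$.

\emph{Step 4: refinement.} Since $\|y(x)\|_\infty\le L$ and $s_{J+1}\ge1$, all outputs lie in one cube of radius $2a_{J+1}$. Suppose an output with our profile lies in a cube of radius $2a_{i+1}=2Pa_i$. Its approximant in $\mathcal R_{r_i}$ then lies in the concentric cube of radius $3Pa_i$. By Steps 2 and 3, the outputs in the given cube are covered by $P^{6mr_i}$ cubes of radius $2a_i$.

Apply this for $i=J,\dots,1$. By~\eqref{eq:profile}, at most $e^{6m\Psi}$ cubes of radius $2a_1$ cover the outputs with our profile. Over all profiles, at most $e^{7m\Psi}$ cubes are needed. If $y(x)$ and $y(x')$ lie in the same cube, then, since $x-x'$ is $2S$-sparse,
\[
\gamma\|x-x'\|\le\|y(x)-y(x')\|\le4a_1\sqrt{mH}=4HL\sqrt{mH}\,P\tau\le P^3\tau .
\]
\done

\subsection{Implications for the Margin}
\label{sec:implications}

The failure probability in Lemma~\ref{lem:small} decays with $M\Psi$, while the count in Lemma~\ref{lem:count} grows with $m\Psi$. The two cannot be compared at a single resolution, because the second lemma loses a factor $\gamma$. We therefore use $q+1$ resolutions and allow $\Psi$ to grow by a factor of order $M/m$ from each to the next.

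\textbf{Proof of Theorem~\ref{thm:stable}}
Define
\[
\theta:=\frac{\gamma}{(6SHL\Lambda)^5},\qquad n:=\frac{M}{56m},\qquad \Psi_0:=\log\frac{500}{\nu},\qquad
\Psi_\star:=\max\Big\{\Psi_0,\frac{56(q+1)S\Lambda}{M}\Big\},
\]
and, for $0\le j\le q$,
\[
\tau_j:=\frac{\nu\theta^j}{500},\qquad \Psi_j:=\min\{n^j\Psi_0,\Psi_\star\},\qquad \Delta_j:=\frac{\tau_j}{4H^2L^2\sqrt{S\Lambda}}.
\]
Note that $6\le\Psi_0\le\Lambda$. The first condition in~\eqref{eq:MK} gives $n\ge2$ and $n^{q+1}\ge(q+1)S\Lambda/m$. It follows that $n^q\ge56(q+1)S\Lambda/M$, and so $\Psi_q=\Psi_\star$. Since $h\le\log(eH)$, the second condition gives $K\ge8h\Psi_\star$.

Assign to each $S$-sparse unit vector $x$ the largest $j\le q$ for which $\psi_x(\tau_j)\ge\Psi_j$. Such a $j$ exists, because $j=0$ qualifies by~\eqref{eq:base}. Let $X_j$ be the set of vectors assigned to $j$. We claim that $X_j$ can be partitioned into at most $e^{M\Psi_j/8}$ cells of diameter at most $\Delta_j$.

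If $j<q$, then $\psi_x(\tau_{j+1})<\Psi_{j+1}\le n\Psi_j$ on $X_j$. Lemma~\ref{lem:count} gives at most $e^{7mn\Psi_j}=e^{M\Psi_j/8}$ cells. Since $P\le10SHL$, their diameter is at most $P^3\theta\tau_j/\gamma\le\Delta_j$.

If $j=q$, the volume bound on each support partitions all $S$-sparse unit vectors into at most $(5N/\Delta_q)^S$ cells of diameter at most $\Delta_q$. Using $\log(1/\theta)\le7\Lambda$, we find
\[
\log\frac{5N}{\Delta_q}=\log\frac{500N}{\nu}+\log\left(20H^2L^2\sqrt{S\Lambda}\right)+q\log\frac1\theta\le\Lambda+3\Lambda+7q\Lambda .
\]
The logarithm of the number of cells is thus at most $7(q+1)S\Lambda\le M\Psi_q/8$. This proves the claim.

Choose a representative in each non-empty cell. These choices do not depend on the random design. By Lemma~\ref{lem:small} and a union bound, the representatives $x'\in X_j$ all satisfy
\begin{equation}
\|\Phi x'\|>\frac{\tau_j}{H^{3/2}L}
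\label{eq:reps}
\end{equation}
except with probability $e^{-M\Psi_j/8}$. For either value of the minimum defining $\Psi_j$, we have $M\Psi_j/8\ge(j+1)\Psi_0$. These probabilities therefore sum to at most $\sum_{j\ge0}(\nu/500)^{j+1}\le\nu/2$.

The matrix $\Ob_H(C)$ has $MHN$ centered Gaussian entries of variance at most $L^2/M$. They are all at most $L\sqrt{2\Lambda/M}$ in absolute value, except with probability $2MHNe^{-\Lambda}\le\nu/2$. In that case each column of $\Phi$ has norm at most $L\sqrt{2H\Lambda}$, and so
\begin{equation}
\|\Phi z\|\le2L\sqrt{SH\Lambda}\,\|z\|\qquad\text{for all $2S$-sparse }z.
\label{eq:lip}
\end{equation}

Suppose that~\eqref{eq:reps} and~\eqref{eq:lip} hold. If $x\in X_j$ has representative $x'$, then
\[
\|\Phi x\|\ge\|\Phi x'\|-2L\sqrt{SH\Lambda}\,\Delta_j\ge\frac{\tau_j}{2H^{3/2}L}\ge\frac{\nu\theta^q}{1000H^{3/2}L}.
\]
This implies~\eqref{eq:margin}. \done

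\section{Case Study: Counting Sensors in a Diffusion Process}
\label{sec:case}

We apply Theorem~\ref{thm:exact} to the two-dimensional diffusion model simulated in~\cite{swv}, which lies outside the RIP theorems of that paper.

\subsection{System Model}

Let $F$ be the Laplacian of the $n\times n$ grid graph with nodes $(i,j)\in\{0,\dots,n-1\}^2$, where $n\ge2$. Let $A=I-T_sF$ with sampling time $T_s>0$, so that $N=n^2$. As the proof below shows, $F$ has an eigenvalue of multiplicity at least $n-1$. Classical observability thus requires at least $n-1$ sensors.

\subsection{State Recovery from Fixed Sensors}

\begin{cor}
\label{cor:diff}
The least number of fixed sensors that can determine every $S$-sparse initial state of this system lies between $\lfloor S/n\rfloor$ and $\lceil8S/n\rceil$. With $M\ge8S/n$ Gaussian sensors, the first $\lceil2S/M\rceil$ sample times suffice with probability one.
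\end{cor}

\textbf{Proof of Corollary~\ref{cor:diff}}
We verify~\eqref{eq:hautus} for $M\ge8S/n$. Let $p$ have degree $d\ge1$, and suppose $x\in\ker p(A)$ vanishes on the $2d$ rows $i-2d+1,\dots,i$, where $i<n-1$. The entry of $p(A)x$ at $(i+1-d,j)$ involves only nodes within distance $d$. The only such node outside these rows is $(i+1,j)$, and its coefficient is $T_s^d$ times the leading coefficient of $p$. Hence $x$ vanishes on row $i+1$. Continuing in both directions gives $x=0$.

It follows that $\dim(\R^T\cap\ker p(A))$ is at most the number of points of $T$ in any strip of $2d$ consecutive rows. If $2d\le n$, there are at least $n/(4d)$ disjoint strips, and one of them contains at most $8Sd/n$ points of $T$. If $2d>n$, the dimension is at most $2S\le8Sd/n$. This proves~\eqref{eq:hautus}.

For the lower bound, let $\varphi$ be an odd $2n$-periodic function on the integers, and put
\[
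x(i,j):=(-1)^j\left(\varphi(i+j+1)+\varphi(j-i)\right).
\]
On $\mathbb Z^2$, the values at the four neighbors of any node sum to zero. Also $x(-1,j)=x(0,j)$, $x(n,j)=x(n-1,j)$, and the same identities hold in the second coordinate. Hence $Fx=4x$ on the grid. The map $\varphi\mapsto x$ is injective, because $x(i,0)=\varphi(i+1)-\varphi(i)$ and $\varphi(0)=0$.

For fixed $j$, the $2n$ numbers $i+j+1$ and $j-i$ are distinct modulo $2n$. Taking $\varphi$ supported on $\pm t$ modulo $2n$, for $t=1,\dots,n-1$, therefore gives $n-1$ independent eigenvectors with at most $2n$ non-zero entries each. Any $\lfloor S/n\rfloor$ of them fit in a support of size $2S$. Condition~\eqref{eq:hautus} with $\deg p=1$ then forces $M\ge\lfloor S/n\rfloor$. \done

In particular, one random sensor read $2S$ times locates up to $S=\lfloor\sqrt N/8\rfloor$ sources of arbitrary signs and positions. This is a noiseless statement, and the margin can be very small. Theorem~\ref{thm:stable} limits how much of that ill-conditioning can be due to choosing the sensors at random.

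\appendix

\subsection{Proof of Theorem~\ref{thm:exact}}

For a subspace $E\subset\R^N$ and an integer $K\ge0$, let $g(E,K)$ be the maximum rank of $\Ob_K(C)|_E$ over $C\in\R^{M\times N}$. Since minors are polynomials in $C$, this maximum is attained for almost every $C$.

\begin{lemma}
\label{lem:rank}
With $p$ ranging over the monic real polynomials, including $p=1$,
\begin{equation}
g(E,K)=\min\Big\{MK,\ \min_p\big(M\deg p+\dim p(A)E\big)\Big\}.
\label{eq:rank}
\end{equation}
\end{lemma}

\textbf{Proof of Lemma~\ref{lem:rank}}
Let $p(z)=\sum_lp_lz^l$ be monic of degree $d\le K$. Define $\mathcal D_p:(\R^M)^K\to(\R^M)^{K-d}$ by $(\mathcal D_py)_k=\sum_lp_ly_{k+l}$. Its kernel $Y_p$ is parametrized by the first $d$ terms, so it has dimension $Md$. Since $\mathcal D_p\Ob_K(C)=\Ob_{K-d}(C)p(A)$,
\begin{equation}
\rank\Ob_K(C)|_E=\dim\left(Y_p\cap\Ob_K(C)E\right)+\rank\Ob_{K-d}(C)|_{p(A)E}.
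\label{eq:split}
\end{equation}
The rank is also at most $MK$, so polynomials of degree greater than $K$ play no role. Thus $g(E,K)$ is at most the right-hand side of~\eqref{eq:rank}.

We show by induction on $K$ that $g(E,K)$ equals one of the terms in~\eqref{eq:rank}. The case $K=0$ is trivial. The characteristic polynomial of $A$ has finitely many monic divisors $p$. We can therefore choose one $C$ that attains $g(p(A)E,K')$ for all of them and all $K'\le K$. If $\Ob_K(C)$ is injective on $E$, then $g(E,K)$ is the term with $p=1$. Otherwise, take a non-zero $x\in E$ with $\Ob_K(C)x=0$. We claim that
\begin{equation}
\Ob_K(C')x\in\Ob_K(C)E\qquad\text{for every }C'\in\R^{M\times N}.
\label{eq:tangent}
\end{equation}
Indeed, let $x_1,\dots,x_g\in E$ be mapped by $\Ob_K(C)$ to a basis of $\Ob_K(C)E$. Note that $\Ob_K(C+tC')x=t\,\Ob_K(C')x$. If~\eqref{eq:tangent} failed, then for small $t\ne0$ the matrix $\Ob_K(C+tC')$ would map $x_1,\dots,x_g,x$ to independent vectors. This contradicts the maximality of the rank.

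Let $p$ be the monic polynomial of least degree with $p(A)x=0$, and let $d\ge1$ be its degree. It divides the characteristic polynomial. The vectors $x,\dots,A^{d-1}x$ are independent, so the first $\min\{d,K\}$ blocks of $\Ob_K(C')x$ take arbitrary values as $C'$ varies. If $d\ge K$, then~\eqref{eq:tangent} gives $g(E,K)=MK$. If $d<K$, it gives $Y_p\subset\Ob_K(C)E$, and~\eqref{eq:split} becomes
\[
g(E,K)=Md+g(p(A)E,K-d).
\]
By induction, this equals either $MK$ or $M\deg(\tilde pp)+\dim(\tilde pp)(A)E$ for some monic $\tilde p$. \done

We can now prove the theorem. A matrix is injective on $S$-sparse vectors if and only if it has rank $2S$ on every $\R^T$ with $|T|=2S$. Condition~\eqref{eq:hautus} is the same as
\[
M\deg p+\dim p(A)\R^T\ge2S.
\]
If (i) holds, then $g(\R^T,K)=2S$ for all large $K$, and Lemma~\ref{lem:rank} gives (ii). If (ii) holds, the lemma gives $g(\R^T,K)=2S$ as soon as $MK\ge2S$. Almost every $C$ attains this rank on all of the finitely many supports, which is (iii). Clearly (iii) implies (i). \done

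\subsection{Proof of Theorem~\ref{thm:lower}}

We place state variables on a tree. Each node emits weakly at its own frequency and strongly at the frequency of its parent. Designed sensors ignore the strong emissions. Other sensors cannot, so the children of a node can cancel its weak emission using much smaller amplitudes. This repeats at every level.

\emph{Step 1: the system.} Let $\epsilon:=5\gamma\le1$ and $n:=\lceil5M/m\rceil\le6M/m$. Take the complete $n$-ary tree of depth $q$, and give each non-root node $v$ a variable $\xi_v\in\R^m$. Together these form a vector $\xi\in\R^s$, where
\[
s=m(n+\dots+n^q)\le2mn^q\le S.
\]
Put $D:=2000S^4$, $N:=s+2D$, and $H:=2D+2$. Write states as $x=(\xi,\eta)\in\R^s\oplus\R^{2D}$.

In $\CC^D$, reserve two blocks of $m$ coordinates for each non-root node $v$, with all blocks disjoint. Let $a_v,b_v:\CC^m\to\CC^D$ be their embeddings. Call the other $D-2s$ coordinates \emph{auxiliary}. Divide the coordinates into groups as follows. The group of a node $v$ consists of the block $a_v$, unless $v$ is the root, and the blocks $b_w$ of its children $w$. Each auxiliary coordinate is a group by itself.

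Give the groups distinct labels $t\in\{1,\dots,D\}$. Let $U$ be the diagonal unitary matrix that multiplies group $t$ by $\omega^t$, where $\omega=e^{2\pi\mathrm i/(2D+1)}$. Let $R:\R^{2D}\to\CC^D$ be a uniformly random real-linear isometry, and define
\[
z(x):=UR\eta+\sum_v(\epsilon a_v+b_v)\xi_v,\qquad Ax:=\left(0,R^{-1}z(x)\right).
\]
Then $A^kx=(0,R^{-1}U^{k-1}z(x))$ for $k\ge1$. In particular, $\|A^kx\|\le\|\eta\|+\sqrt2\|\xi\|\le2\|x\|$.

\emph{Step 2: $A$ is $(m,2S,H,\gamma)$-observable with probability at least $0.9$.} Let $\Pi$ project $\CC^D$ onto the non-auxiliary coordinates, a space of real dimension $4s$. For each coordinate vector $e_l$ of $\R^{2D}$,
\[
\E\|\Pi Re_l\|^4=\frac{4s(4s+2)}{2D(2D+2)}\le\frac{6S^2}{D^2}.
\]
By Markov's inequality and a union bound, $\|\Pi Re_l\|^2\le1/(4S)$ for all $l$, except with probability $192S^4/D<0.1$. On this event, every $2S$-sparse $\eta$ satisfies $\|\Pi R\eta\|\le\|\eta\|/\sqrt2$, and hence $\|(I-\Pi)R\eta\|\ge\|\eta\|/2$.

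Define the complex-linear map $V:\CC^D\to\CC^m$ by $Va_v=I$ and $Vb_v=0$, and by sending each auxiliary coordinate vector to the first coordinate vector of $\CC^m$. Then $\|V\|\le\|V\|_F\le\sqrt D$. The sensors $C_\star x:=D^{-1/2}\operatorname{Re}(VR\eta)$ thus satisfy $\|C_\star\|\le1$.

The frequencies $\pm1,\dots,\pm D$ are distinct modulo $2D+1$. Writing $z_t$ for the part of $z(x)$ in group $t$, we obtain
\[
\sum_{k=1}^{H-1}\|C_\star A^kx\|^2=\frac{2D+1}{2D}\sum_t\|Vz_t\|^2\ge Y^2,
\]
where $Y$ is the norm of the part of $z(x)$ on the $a$-blocks and the auxiliary coordinates. Let $x$ be $2S$-sparse. The auxiliary coordinates give $Y\ge\|\eta\|/2$, and the $a$-blocks give $Y\ge\epsilon\|\xi\|-\|\eta\|$. Hence $\|x\|\le2Y+3Y/\epsilon\le Y/\gamma$, as required.

\emph{Step 3: for any fixed $C$, \eqref{eq:lower} holds with probability at least $0.9$.} The kernel of $z\mapsto C(0,R^{-1}z)$ contains a uniformly distributed real subspace of $\CC^D$ of codimension $M$. We may realize this subspace as the kernel of a real-linear map $G:\CC^D\to\R^M$ with independent standard Gaussian entries.

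For $z\in\R^D$, put $\Gamma z:=(Gz,G(\mathrm iz))$. Then $\Gamma$ is a $2M\times D$ standard Gaussian matrix. If $\Gamma z=0$, every complex multiple of $z$ lies in $\ker G$.

Consider states $x=(\xi,0)$, which are $S$-sparse. The part of $z(x)$ in each group is real, and $U$ multiplies it by a scalar. The group of a node $v$ with children therefore contributes nothing to $CA^kx$, for any $k\ge1$, provided
\begin{equation}
\epsilon\,\Gamma a_v\xi_v+\Gamma_v\,\xi_{\mathrm{ch}(v)}=0.
\label{eq:cancel}
\end{equation}
Here $\xi_{\mathrm{ch}(v)}\in\R^{nm}$ collects the variables of the children $w$ of $v$, and $\Gamma_v\in\R^{2M\times nm}$ collects the blocks $\Gamma b_w$. The first term is absent at the root.

At each non-root node with children, solve~\eqref{eq:cancel} by
\[
\xi_{\mathrm{ch}(v)}:=-\epsilon\,\Gamma_v^{+}\Gamma a_v\xi_v,
\]
which is possible because $\Gamma_v$ has full row rank almost surely. The matrices $\Gamma_v$ and $\Gamma a_v$ are independent. The formula for the mean of an inverse Wishart matrix and the bound $nm\ge5M$ give
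\[
\E\|\Gamma_v^+\Gamma a_v\|_F^2=\frac{2Mm}{nm-2M-1}\le m.
\]
There are at most $s/m$ such nodes. By Markov's inequality applied to the sum, with probability at least $0.9$ all of the matrices $\Gamma_v^+\Gamma a_v$ have norm at most $\sqrt{10S}$. On this event, the vectors $\xi^{(j)}$ of variables at depth $j$ satisfy $\|\xi^{(j+1)}\|\le\epsilon\sqrt{10S}\,\|\xi^{(j)}\|$.

The state $x$ is now a linear function of $\xi^{(1)}\in\R^{nm}$. Impose the $2M$ equations~\eqref{eq:cancel} at the root and the $M$ equations $Cx=0$. Since $nm>3M$, there is a solution with $\|x\|=1$. For this state the output at time zero vanishes, and only the groups of the leaves contribute afterwards. Thus, for all $k\ge0$,
\[
\|CA^kx\|\le\epsilon\|\xi^{(q)}\|\,\|C\|\le\left(\epsilon\sqrt{10S}\right)^q\|C\|\le\left(16\gamma\sqrt S\right)^q\|C\|.
\]

\emph{Step 4: averaging.} Draw $C$ from the given distribution, independently of $R$. The conclusions of Steps 2 and 3 hold together with probability at least $4/5$. By Fubini's theorem, there is a value of $R$ for which $A$ is $(m,2S,H,\gamma)$-observable and~\eqref{eq:lower} holds, for some $S$-sparse unit vector, with probability at least $4/5$ over $C$. \done

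\end{document}
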